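# ON THE RATE OF CONVERGENCE OF COLLOCATION FOR VOLTERRA CONVOLUTION EQUATIONS OF THE FIRST KIND

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

### 1.1 The Problem and Its Background

Consider the equation

$$u(t)=(Kz)(t)=\int_0^t k(t-s)z(s)\,ds,\qquad 0\le t\le 1, \tag{1.1}$$

where $u$ is known exactly, but only on a finite set $\Delta\subset[0,1]$.

Wahba [11] treats such problems, for general Fredholm kernels, by choosing the function of least norm in a reproducing kernel Hilbert space that fits the data. She bounds the error at $s$ by $\sigma_\Delta(s)\|z\|$, where $\sigma_\Delta(s)$ is the distance from the representer of evaluation at $s$ to the span of the representers of the data. She shows that $\sigma_\Delta(s)$ tends to zero with the mesh width when $K$ is one-to-one. At the end of her Section 4 she leaves open whether it does so at any rate.

Rates have since been found under further hypotheses. Wahba [12] and Nashed and Wahba [6] use source conditions, such as membership of the solution in the range of the adjoint. Krebs, Louis and Wendland [5] treat operators that shift the Sobolev scale by a fixed order. In the opposite direction, Schock [8] showed that approximations to solutions of ill-posed equations can converge arbitrarily slowly in norm. His result does not decide the behavior of a fixed functional such as $z(s)$.

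For (1.1), injectivity is settled by Titchmarsh's convolution theorem [9], [7]. The closest quantitative result known to us is that of Trong and Tuyen [10]. For an arbitrary compactly supported kernel and noisy data on the whole line, they bound the $L_2$ error for smooth solutions by a negative power of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, where $\varepsilon$ is the noise level. We know of no earlier determination of the rates that are possible for $\sigma_\Delta$ when nothing but injectivity is assumed in (1.1).

### 1.2 Assumptions and Purpose

Fix an integer $m\ge1$. Let $\mathcal H$ be the space of real $z\in H^m(0,1)$ with $z(0)=\dots=z^{(m-1)}(0)=0$, normed by $\|z\|=\|z^{(m)}\|_{L_2(0,1)}$. This is the space $\mathcal H_1$ in which Wahba poses her question, with $L_m=d^m/ds^m$.

Call a real $k\in L_1(0,1)$ *admissible* if it does not vanish almost everywhere on any interval $(0,\eta)$. By Titchmarsh's theorem, these are exactly the kernels for which $K$ is one-to-one. Wahba's quantity [11, (4.35)] can be written

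$$\sigma_\Delta(s)=\sup\{|z(s)|:\ \|z\|\le1,\ Kz=0\text{ on }\Delta\}. \tag{1.2}$$

Put

$$h(\Delta)=\max_{0\le t\le1}\operatorname{dist}(t,\Delta),\qquad \sigma_n^*(s)=\inf_{\#\Delta=n}\sigma_\Delta(s).$$

Every deterministic method using $n$ values of $u$ has worst-case error at least $\sigma_n^*(s)$ on the unit ball, even if it is nonlinear and chooses its points adaptively. To see this, let $\Delta$ be the points it chooses when all data are zero. It cannot then distinguish $z$ from $-z$ in (1.2).

We show that the answer to Wahba's question for (1.1) is governed by the condition

$$\sum_{n\ge2}\frac{(\log n)^{1-1/m}}{n}\,\rho_n^{2/m}<\infty. \tag{D}$$

* **A rate exists for $s<1$.** For every admissible kernel and every $b<1$, the supremum $\rho_n$ of $\sigma_\Delta(s)$ over $s\le b$ and $h(\Delta)\le1/n$ satisfies (D). It is also $o((\log n)^{1/2-m})$ (Theorem 4.1).
* **Nothing more is true, wherever the points are placed.** For every positive nonincreasing sequence satisfying (D), some admissible kernel has $\sigma_n^*(s)/\rho_n\to\infty$ for all $0<s\le1$ (Theorem 4.2).
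* **No rate exists at $s=1$.** There $\sigma_n^*$ tends to zero, but for suitable admissible kernels it does so arbitrarily slowly (Theorem 4.3).

For example, at a point $0<s<1$, the sequence $(\log n)^{1/2-m}(\log\log n)^{-\beta}$ is an eventual lower bound for $\sigma_n^*(s)$ for some admissible kernel if and only if $\beta>m/2$.

The kernels in the lower bounds can be given any finite degree of smoothness. We do not claim that they are positive or infinitely differentiable.

Section 2 contains three lemmas of Fourier analysis. Section 3 constructs the kernels and shows that they permit interpolation at $n$ arbitrary points at a cost polynomial in $n$. This is the step that makes the lower bounds hold for exact data and every design. Section 4 proves the theorems, and Section 5 applies them to regularization and statistical estimation.

We write $p=x+iy$, and use the Laplace transform $\int e^{-pt}f(t)\,dt$, which on $x=0$ is the Fourier transform. The *spectrum* of a function is the support of its Fourier transform. The norms $\|\cdot\|_2$ and $\|\cdot\|_{H^N}$ refer to the whole line. Constants $C,c>0$ may depend on the kernel and on fixed parameters, but not on $n$, $\Delta$ or a running scale.

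### 1.3 A Theorem from Potential Theory

We use the following minimum principle of Dahlberg [3], which extends a theorem of Beurling [1].

**Theorem 1.1** (Dahlberg). *Let $V\ge0$ be superharmonic in $x>0$, and let $\eta>0$. Suppose $V\ge\eta x$ on a measurable set $E$ with $\iint_E(1+|p|)^{-2}dx\,dy=\infty$. Then $V\ge\eta x$ throughout $x>0$.*

**Corollary.** *Let $k$ be admissible, with $\|k\|_{L_1}\le1$, and extend it by zero. Let $F$ be its Laplace transform. For every $\eta>0$, the set $E=\{p:x>0,\ |F(p)|\le e^{-\eta x}\}$ satisfies*

$$\iint_E(1+|p|)^{-2}dx\,dy<\infty. \tag{1.3}$$

*Proof.* Otherwise Theorem 1.1, with $V=-\log|F|$, shows that $e^{\eta p}F(p)$ is bounded in $x>0$. Then $k$ vanishes on $(0,\eta)$, by the Paley–Wiener theorem (see [7, Lemma 2.1]). ∎

## 2. Fourier Analysis Lemmas

For $0<b<1$, define

$$\omega_b(\varepsilon)=\sup\Big\{\max_{[0,b]}|z|:\ \|z\|\le1,\ \max_{[0,1]}|Kz|\le\varepsilon\Big\}.$$

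**Lemma 2.1.** *Let $k$ be admissible, $\|k\|_{L_1}\le1$ and $0<b<1$. There is a positive function $A$, with $A(L)\to0$ and $\int_2^\infty A(L)\,dL/L<\infty$, such that for all large $L$,*

$$\omega_b(e^{-2L})\le C\,L^{1/2-m}A(L)^{m/2}. \tag{2.1}$$

*Proof.* Take $\eta=(1-b)/5$ in the corollary, and put

$$A(L)=\frac1L+\iint_{E\cap\{L/2<x<2L\}}\frac{dx\,dy}{|p|^2}.$$

The two stated properties of $A$ follow from (1.3) and Fubini's theorem.

Let $\|z\|\le1$ and $|Kz|\le e^{-2L}$ on $[0,1]$. Extend $z$ to a function supported in $[0,2]$ with $\|z\|_{H^m}\le C$. For $x\ge0$, its transform $Z$ satisfies

$$|Z(p)|\le\frac{C}{1+|p|},\qquad \int(1+|y|)^{2m}|Z(x+iy)|^2dy\le C. \tag{2.2}$$

Splitting the Laplace integral of $k*z$ at $t=1$ gives $|FZ|\le C_1e^{-x}$ for $0<x\le2L$. We may also assume $|Z|\le C_1$ in $x>0$.

Let $D_y$ be the disk with center $L+iy$ and radius $\eta L$. Call $y$ *bad* if $E$ occupies at least the fraction $\eta$ of $D_y$. The function $\log(|Z|/C_1)$ is subharmonic and nonpositive, and it is at most $-(1-\eta)^2L$ on $D_y\setminus E$. Since $(1-\eta)^3\ge b+2\eta$, the mean value inequality gives

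$$|Z(L+iy)|\le C_1e^{-(b+2\eta)L}\quad\text{if $y$ is not bad}. \tag{2.3}$$

Put $\lambda=(2/\eta)^{1/2}$. Let $B$ be the union of $\{|\xi|\ge L^2/2\}$ and the $\lambda L$-neighborhood of the bad points. Choose a maximal $L$-separated set $\{y_l\}$ of bad points. The corresponding disks are disjoint, so

$$\sum_l\frac{L^2}{L^2+y_l^2}\le CA(L).$$

For large $L$ this forces $|y_l|\ge2(\lambda+1)L$. The intervals $|\xi-y_l|\le(\lambda+1)L$ cover the neighborhood of the bad points. Hence $B\subset\{|\xi|\ge L\}$, and

$$\int_B\xi^{-2m}d\xi\le CL^{1-2m}\Big(\sum_l L^2/y_l^2\Big)^m+CL^{2-4m}\le CL^{1-2m}A(L)^m. \tag{2.4}$$

Introduce the entire function

$$\chi(p)=\Big(\frac{\eta}{\pi L}\Big)^{1/2}\int_B e^{\eta(p-i\xi)^2/L}\,d\xi .$$

The same expression with the complement of $B$ in place of $B$ equals $1-\chi$. Thus $0\le\chi(iy)\le1$, and $|1-\chi|\le e^{\eta L}$ for $0\le x\le L$.

If $y$ is bad or $|y|\ge L^2$, then $y$ is at distance at least $\lambda L$ from the complement of $B$. In that case $|1-\chi(L+iy)|\le e^{(\eta-2)L}$.

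Fourier inversion and a shift of contour, justified by (2.2), give

$$2\pi z(s)=\int (Z\chi)(iy)e^{isy}dy+\int \big(Z(1-\chi)\big)(L+iy)\,e^{s(L+iy)}dy.$$

For $s\le b$, the second integral is $O(L^2e^{-\eta L})$, by (2.2), (2.3) and the bounds on $1-\chi$. By the Schwarz inequality, the squared modulus of the first is at most

$$C\int\chi(iy)(1+|y|)^{-2m}dy\le C\int_B\big(\xi^{-2m}+e^{-\eta\xi^2/(4L)}\big)d\xi\le C\int_B\xi^{-2m}d\xi.$$

Here we split the Gaussian integral at $|y-\xi|=|\xi|/2$ and used $|\xi|\ge L$. Now (2.4) gives (2.1). ∎

The next lemma is a standard use of almost analytic extensions.

**Lemma 2.2.** *Let $\varphi\in C_c^\infty(\mathbb R)$, $R>0$ and $t_0\in\mathbb R$. Let $H$ be analytic in $x>0$, with boundary values almost everywhere. Suppose $|H(p)|\le Be^{-t_0x}$ when $0<x\le R$ and $y/R\in\operatorname{supp}\varphi$. Put*

$$g(t)=\frac1{2\pi}\int H(iy)\varphi(y/R)e^{ity}dy.$$

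*Then, for every integer $M\ge1$ and every $d>0$,*

$$\int_{-\infty}^{t_0-d}|g(t)|\,dt\le C_{M,\varphi}\,B\,(Rd)^{-M}.$$

*Proof.* Let $\vartheta$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. The function

$$\tilde\varphi(p)=\vartheta(x/R)\sum_{l=0}^M\varphi^{(l)}(y/R)\frac{(-ix/R)^l}{l!}$$

satisfies $|\bar\partial\tilde\varphi|\le Cx^MR^{-M-1}$. Apply Stokes' formula to $H\tilde\varphi e^{pt}$ on $x>x_0$, and let $x_0\downarrow0$. For $t<t_0$ we obtain

$$|g(t)|\le CBR^{-M}\int_0^\infty x^Me^{-(t_0-t)x}dx\le CBR^{-M}(t_0-t)^{-M-1}.$$

Integration in $t$ completes the proof. ∎

The third lemma localizes a Riesz product with random phases near an arbitrary finite set. No separation of the points is assumed.

**Lemma 2.3.** *Let $P\ge1$ be an integer, and let $q$ be sufficiently large in terms of $P$. Put $Q=q^3$ and $\nu_j=qQ^j$. There are $C,\gamma>0$ with the following property. For every set $\Delta$ of $n$ real numbers there are real functions $f_j$, $j\ge1$, bounded by $C$ and with spectrum in $\{3\nu_j/4\le|y|\le q\nu_j/2\}$, whose products*

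$$\Pi_{l,j}=\prod_{\mu=l}^{j-1}(1+f_\mu),\qquad 1\le l\le j,$$

*satisfy*

$$\sup_{\mathbb R}|f_j\Pi_{l,j}|+\max_\Delta|\Pi_{l,j}|\le C(nl^2)^\gamma Q^{-P(j-l)}. \tag{2.5}$$

*Proof.* Fix a real smooth $2\pi$-periodic function $T_0$ with mean $1$, supported within distance $1/2$ of $2\pi\mathbb Z$. Let $T$ be its Fourier partial sum of degree $\lfloor q/4\rfloor$. Fix a Schwartz function $\phi\ge0$ with integral $1$ and spectrum in $[-1/4,1/4]$. Then

$$\delta:=\sup|T-T_0|+\int_{|t|>q}\phi$$

tends to zero faster than every power of $1/q$.

Let $\chi_j$ be the convolution of $\nu_j\phi(\nu_j\,\cdot)$ with the indicator of $\{t:\operatorname{dist}(t,\Delta)\le2q/\nu_j\}$. Thus $0\le\chi_j\le1$. Set

$$f_j(t)=\chi_j(t)\big(T(\nu_jt+\theta_j)-1\big),$$

where the $\theta_j$ are independent and uniform on $[0,2\pi)$. The spectrum of $f_j$ is as required, and $|1+f_j|\le C_0:=1+\sup|T_0|$.

For $t_*\in\Delta$, let $X_j(t_*)=C_0$ if $\nu_jt_*+\theta_j$ is within distance $1$ of $2\pi\mathbb Z$, and let $X_j(t_*)=\delta$ otherwise. The first case has probability $1/\pi$. Since $1+f_j=(1-\chi_j)+\chi_jT$,

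$$|1+f_j(t)|\le X_j(t_*)\quad\text{when }\nu_j|t-t_*|\le1/2. \tag{2.6}$$

Define $\gamma$ by $Q^{P/\gamma}=3/2$. As $q\to\infty$, we have $C_0^{1/\gamma}\to1$ and $\delta^{1/\gamma}\to0$. Because $1/\pi<1/3$, the expectation of $(Q^PX_j)^{1/\gamma}$ is at most $1/2$ for large $q$. By independence,

$$\mathbb E\sum_{t_*\in\Delta}\ \sum_{1\le l\le j}l^{-2}\prod_{\mu=l}^{j-1}\big(Q^PX_\mu(t_*)\big)^{1/\gamma}\le4n.$$

We can therefore fix the phases so that, for all $t_*\in\Delta$ and $l\le j$,

$$\prod_{\mu=l}^{j-1}X_\mu(t_*)\le(4nl^2)^\gamma Q^{-P(j-l)}. \tag{2.7}$$

This bounds the second term in (2.5).

For the first term, let $D=\operatorname{dist}(t,\Delta)$. Let $j'$ be the least index in $[l,j]$ with $\nu_{j'}D>1/2$, or $j'=j$ if there is none. By (2.6) and (2.7),

$$|\Pi_{l,j}(t)|\le(4nl^2)^\gamma Q^{-P(j'-l)}C_0^{\,j-j'}.$$

If $j'=j$, this suffices. Otherwise $\nu_jD>Q^{j-j'}/2\ge4q$, and the decay of $\phi$ gives $|f_j(t)|\le CQ^{-(P+1)(j-j')}$. Since $C_0\le Q$ for large $q$, (2.5) follows. ∎

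## 3. Examples of Kernels with Spectral Notches

### 3.1 Construction

Fix an integer $r\ge2$, and put $P=m+r+1$ and $N=P+1$. Fix $q\ge100$, large enough for Lemma 2.3 and for Lemma 3.1 below. It depends only on $m$ and $r$. For $j\ge1$ put

$$Q=q^3,\qquad \Omega_j=Q^j,\qquad R_j=\Omega_j/q,\qquad \nu_j=q\Omega_j.$$

Each term of the sequence $R_j,\Omega_j,\nu_j,R_{j+1}$ is $q$ times the preceding one.

Let $(\varepsilon_j)$ be any sequence with

$$0<\varepsilon_j\le1,\qquad \tfrac12\le\varepsilon_{j+1}/\varepsilon_j\le2,\qquad \sum\varepsilon_j^2<\infty, \tag{3.1}$$

and put $L_j=\varepsilon_j\Omega_j$. The $j$th *notch* is the set $\Omega_j\le|\xi|\le\Omega_j+L_j$. The last condition in (3.1) says that the notches form a short system of intervals in the sense of Beurling and Malliavin [2].

Let $U=L_j$ on the $j$th notch, and $U=0$ off the notches. For $x>0$ define the outer function

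$$F(p)=(1+p)^{-r}\exp\Big(-\frac2\pi\int_0^\infty\frac{p\,U(\xi)}{p^2+\xi^2}\,d\xi\Big).$$

Then

$$|F(p)|=|1+p|^{-r}e^{-x\tau(p)},\qquad \tau(p)=\frac1\pi\int_{\mathbb R}\frac{U(\xi)\,d\xi}{|p-i\xi|^2}, \tag{3.2}$$

and $|F(iy)|=(1+y^2)^{-r/2}e^{-U(y)}$ almost everywhere.

By the Paley–Wiener theorem, $F$ is the transform of a real $k\in L_2(\mathbb R)$ that vanishes for $t\le0$. The decay of $F(iy)$ gives $k\in C^{r-2}(\mathbb R)$. Since $\tau(x)\to0$ as $x\to+\infty$, the function $F(x)$ does not decay exponentially. The restriction of $k$ to $(0,1)$ is therefore admissible.

We call $k$ a *notched kernel of order $r$*. Convolution with $k$ is a contraction on each Sobolev space over $\mathbb R$. If $z$ vanishes for $t<0$, then $k*z=Kz$ on $[0,1]$.

### 3.2 Delays

Put

$$\tau_j=\frac2\pi\int_{\Omega_j}^{\Omega_j+L_j}\frac{L_j}{\xi^2}\,d\xi=\frac{2\varepsilon_j^2}{\pi(1+\varepsilon_j)},\qquad a_j=\frac{\tau_j}2+\sum_{l>j}\tau_l.$$

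The $a_j$ decrease to zero. By (3.1),

$$\tau_l\le2\cdot4^{|l-j|}\tau_j,\qquad \varepsilon_j\ge\tau_j\ge c\,\Omega_j^{-1/2}. \tag{3.3}$$

The next two lemmas show that $k$ delays the frequencies well below the $j$th notch by more than $a_j$, and a band of frequencies above it by less than $a_j$. A low frequency output can thus be corrected in that band by an input that starts after time zero.

**Lemma 3.1.** *If $q$ exceeds an absolute constant, then for $x>0$,*

$$\tau(p)\ge a_j+\tau_j/4\quad\text{when }|p|\le4R_j,$$

$$\tau(p)\le a_j-\tau_j/4\quad\text{when }\nu_j/4\le|p|\le4R_{j+1}.$$

*Proof.* The implied constants in this proof are absolute. In the first range, a notch with $l\ge j$ contributes $\tau_l(1+O(q^{-1}Q^{j-l}))$ to $\tau(p)$, and the other contributions are nonnegative. By (3.3), $\tau(p)\ge a_j+\tau_j/2-O(\tau_j/q)$.

In the second range, a notch with $l>j$ contributes $\tau_l(1+O(q^{-1}Q^{j+1-l}))$. A notch with $l\le j$ contributes $O(\tau_lq^{-2}Q^{2(l-j)})$. Hence $\tau(p)=a_j-\tau_j/2+O(\tau_j/q)$. ∎

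Fix a smooth even $\psi$ with $0\le\psi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $S_j$ be the Fourier multiplier with symbol $\psi(y/R_j)$. Fix also a smooth real function $\kappa$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**Lemma 3.2.** *The following hold for every $M$.*

(i) *If $z\in L_2(\mathbb R)$ vanishes for $t<0$, then*

$$\|S_j(k*z)\|_{L_2(-\infty,a_j)}\le C_M\Omega_j^{-M}\|z\|_2.$$

(ii) *Let $w\in L_2(\mathbb R)$ be real, with spectrum in $\{\nu_j/2\le|y|\le R_{j+1}\}$. There is a real $\zeta$, independent of $M$ and vanishing for $t\le0$, such that*

$$\|\zeta\|_{H^m}\le C\Omega_j^{m+r}\|w\|_2,$$

$$\|k*\zeta-w\|_{H^N}\le C_M\Omega_j^{-M}\|w\|_2+C\Omega_j^{N+r}\|w\|_{L_2(-\infty,a_j)}.$$

*Proof.* (i) Apply Lemma 2.2 with $H=F$, $\varphi=\psi$, $R=R_j$, $t_0=a_j+\tau_j/4$ and $d=\tau_j/4$. Its hypothesis holds by (3.2) and Lemma 3.1. Since $Rd\ge c\Omega_j^{1/2}$, the $L_1$ norm of $S_jk$ on $(-\infty,a_j)$ is $O(\Omega_j^{-M})$ for every $M$. Young's inequality gives (i).

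(ii) Choose a smooth even real $\varphi$, equal to $1$ for $1/2\le|y|\le q$ and supported in $1/4\le|y|\le2q$. Let $g_j$ have Fourier transform $\varphi(y/\nu_j)/F(iy)$. Its spectrum meets no notch, so this transform is $O(\Omega_j^r)$. Also $k*g_j*w=w$.

Apply Lemma 2.2 with $H=p^l/F$, $R=\nu_j$, $t_0=-a_j+\tau_j/4$ and $d=\tau_j/8$. By the second part of Lemma 3.1,

$$\int_{-\infty}^{-a_j+\tau_j/8}|g_j^{(l)}|\le C_M\Omega_j^{-M},\qquad 0\le l\le N. \tag{3.4}$$

Put $\kappa_j(t)=\kappa(8t/\tau_j)$ and $\zeta=\kappa_j\cdot(g_j*w)$. The $l$th derivative of $\kappa_j$ is $O(\Omega_j^l)$, so Plancherel's theorem gives the bound on $\zeta$. Next,

$$w-k*\zeta=k*\big[(1-\kappa_j)(g_j*w)\big],$$

and the bracket vanishes for $t\ge\tau_j/8$. In the bracket, split $w$ into its parts on $(-\infty,a_j)$ and on $[a_j,\infty)$. Estimate the first contribution by Plancherel's theorem, and the second by (3.4) and Young's inequality. ∎

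### 3.3 Interpolation at Arbitrary Points

The following iteration is in the spirit of correction theorems with a restricted spectrum (compare [4]). Here the corrections must also come from inputs that vanish for $t\le0$.

**Lemma 3.3.** *Let $k$ be a notched kernel and $a>0$. Let $\Delta\subset[0,1]$ have $n$ points, and let the real function $v\in H^N(\mathbb R)$ vanish for $t\le a$. There is a real $z\in H^m(\mathbb R)$, vanishing for $t\le0$, such that*

$$v+k*z=0\ \text{ on }\Delta,\qquad \|z\|_{H^m}\le Cn^{\gamma+N}\|v\|_{H^N}.$$

*The constant is independent of $n$, $\Delta$ and $v$.*

*Proof.* Assume $\|v\|_{H^N}=1$, and take the functions $f_j$ from Lemma 2.3. Let $J$ be an index with $\Omega_J\ge n$ and $a_J\le a/2$. It will be fixed below, and until then no constant depends on it.

Start with $z_J=0$. For $j\ge J$ define

$$u_j=S_j(v+k*z_j),\qquad w_j=f_ju_j,\qquad z_{j+1}=z_j+\zeta_j,\qquad e_j=k*\zeta_j-w_j,$$

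where $\zeta_j$ is obtained from $w_j$ by Lemma 3.2(ii). That lemma applies because $u_j$ has spectrum in $|y|\le2\nu_j/q^2$.

For $l<j$ we have $S_jw_l=w_l$. Consequently

$$u_j=\sum_{l=J}^{j-1}w_l+S_jv_j,\qquad\text{where } v_j=v+\sum_{l=J}^{j-1}e_l.$$

Put $d_J=S_Jv$ and $d_{j+1}=(S_{j+1}-S_j)v_j+S_{j+1}e_j$. Then $u_J=d_J$ and $u_{j+1}=(1+f_j)u_j+d_{j+1}$, so

$$u_j=\sum_{l=J}^j d_l\,\Pi_{l,j}. \tag{3.5}$$

We prove by induction, for a suitable $J$, that

$$\|e_j\|_{H^N}\le\Omega_j^{-N}. \tag{3.6}$$

Suppose this holds for all indices from $J$ to $j-1$. Then $\|v_l\|_{H^N}\le2$ for $J\le l\le j$. The symbol of $S_l-S_{l-1}$ vanishes for $|y|\le R_{l-1}$, and $\|d_J\|_2\le1$. Hence

$$\|d_l\|_2\le C(\Omega_J/\Omega_l)^N,\qquad J\le l\le j. \tag{3.7}$$

Write $\Lambda=n^\gamma\Omega_J^N$. By (2.5), (3.5) and $N=P+1$,

$$\|w_j\|_2\le C\Lambda\,\Omega_j^{-P}\sum_{l\ge1}l^{2\gamma}\Omega_l^{-1}\le C\Lambda\,\Omega_j^{-P}.$$

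The same bound holds at the earlier indices. Lemma 3.2(ii) therefore gives

$$\|\zeta_l\|_{H^m}\le C\Lambda/\Omega_l\quad(J\le l\le j),\qquad \|z_j\|_{H^m}\le C\Lambda. \tag{3.8}$$

Since $v$ vanishes for $t\le a$ and $a_j\le a/2$, the rapid decay of the convolution kernel of $S_j$ gives $\|S_jv\|_{L_2(-\infty,a_j)}\le C_M\Omega_j^{-M}$. Together with Lemma 3.2(i) and the boundedness of $f_j$, this yields

$$\|w_j\|_{L_2(-\infty,a_j)}\le C_M\Lambda\,\Omega_j^{-M}.$$

Now $\Lambda\le\Omega_j^{\gamma+N}$. Taking $M\ge\gamma+3N+r+1$ in Lemma 3.2(ii), we obtain

$$\|e_j\|_{H^N}\le C_*\Omega_j^{-N-1},$$

where $C_*$ is independent of $j$, $J$, $n$, $\Delta$ and $v$.

Let $J$ be the least index with $\Omega_J\ge\max(n,C_*)$ and $a_J\le a/2$. Then the induction closes, and $\Omega_J\le Cn$. By (3.8), the $z_j$ converge in $H^m$ to a function $z$ that vanishes for $t\le0$ and has the stated norm bound.

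It follows that $u_j\to v+k*z$ in $H^1$, and hence uniformly. The spectrum of $d_l$ lies in $|y|\le2R_l$, so $\sup|d_l|\le C\Omega_l^{1/2}\|d_l\|_2$. By (2.5), (3.5) and (3.7),

$$\max_\Delta|u_j|\le C\Lambda\,\Omega_j^{-P}\sum_{l\ge1}l^{2\gamma}\Omega_l^{-1/2}\longrightarrow0 .$$

Thus $v+k*z=0$ on $\Delta$. ∎

**Corollary.** *Let $k$ be a notched kernel, $a>0$, and $n$ sufficiently large in terms of $k$, $m$ and $a$. Suppose $z_0\in\mathcal H$ vanishes on $[0,a]$, and*

$$\|z_0\|\le1,\qquad \|Kz_0\|_{H^N(0,1)}\le n^{-\gamma-N-2}.$$

*Then, for all $s\in[0,1]$,*

$$\sigma_n^*(s)\ge\tfrac12\big(|z_0(s)|-1/n\big). \tag{3.9}$$

*Proof.* Extend $Kz_0$ by zero to the left, and by a bounded Sobolev extension operator to the right. For any $\Delta$ with $n$ points, Lemma 3.3 gives $z\in\mathcal H$ with $K(z_0+z)=0$ on $\Delta$ and $\|z\|\le Cn^{-2}\le1/n$. Then $|z(s)|\le1/n$ and $\|z_0+z\|\le2$. Insert $(z_0+z)/2$ in (1.2). ∎

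## 4. The Main Theorems

**Theorem 4.1.** *Let $k$ be admissible and $0<b<1$. The sequence*

$$\rho_n=\sup\{\sigma_\Delta(s):\ 0\le s\le b,\ h(\Delta)\le1/n\}$$

*satisfies* (D), *and $\rho_n=o((\log n)^{1/2-m})$.*

*Proof.* Multiplying $k$ by a nonzero constant does not change $\sigma_\Delta$, so assume $\|k\|_{L_1}\le1$. If $\|z\|\le1$, then $z$, extended by zero to the left, satisfies $|z(t)-z(t')|\le|t-t'|^{1/2}$. So does $Kz$. Therefore $\rho_n\le\omega_b(n^{-1/2})$, and the second assertion follows from Lemma 2.1 with $L=\frac14\log n$.

Since $\omega_b$ is monotone, the series (D) is bounded, for a large fixed $L_0$, by

$$C+C\int_{L_0}^\infty\omega_b(e^{-2L})^{2/m}L^{1-1/m}dL\le C+C\int_{L_0}^\infty A(L)\frac{dL}L<\infty.\qquad ∎$$

**Theorem 4.2.** *Let $(\rho_n)$ be positive and nonincreasing, and satisfy* (D). *For every integer $r\ge2$ there is a notched kernel of order $r$ such that*

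$$\sigma_n^*(s)/\rho_n\to\infty\qquad\text{for every }s\in(0,1].$$

*In particular, this kernel is admissible and belongs to $C^{r-2}(\mathbb R)$.*

*Proof.* We first choose the notches. For $l\ge0$ put

$$\theta_l=\max\big\{\big(\rho_n(\log n)^{m-1/2}\big)^{1/m}:\ 2^l\le\log n<2^{l+1}\big\}.$$

For $l\ge1$, monotonicity bounds $\theta_l^2$ by a constant times the part of (D) with $2^{l-1}\le\log n<2^l$. Thus $\sum\theta_l^2<\infty$. Choose a square summable sequence $\theta_l'\in(0,1]$ with $\theta_l=o(\theta_l')$.

Fix $0<\delta\le1/2$ with $Q^{2\delta}\le2$. For $L>0$ define

$$\varepsilon(L)=\sup_{l\ge0}\ \theta_l'\min(L/2^l,\,2^l/L)^\delta.$$

Then $0<\varepsilon\le1$, and $\log\varepsilon$ is $\delta$-Lipschitz as a function of $\log L$. Moreover $\int_0^\infty\varepsilon(L)^2dL/L<\infty$, and

$$\rho_n+1/n=o\big(\varepsilon(\log n)^m(\log n)^{1/2-m}\big). \tag{4.1}$$

The map $L\mapsto L/\varepsilon(L)$ is an increasing bijection of $(0,\infty)$. Define $L_j$ by $L_j/\varepsilon(L_j)=\Omega_j$, and put $\varepsilon_j=\varepsilon(L_j)$.

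The Lipschitz bound gives $L_{j+1}/L_j\le Q^2$, and hence $1/2\le\varepsilon_{j+1}/\varepsilon_j\le2$. The intervals $[L_j,2L_j]$ are then disjoint, and comparison with the integral gives $\sum\varepsilon_j^2<\infty$. So (3.1) holds. Let $k$ be the corresponding kernel.

Next fix $s\in(0,1]$; constants may now depend on $s$. For large $j$ write $L=L_j$, and put

$$\varphi(t)=e^{-Lt^2}\frac{\sin(Lt/4)}{Lt/4},\qquad g(t)=\varphi(t-s)\cos\big((\Omega_j+L/2)(t-s)\big).$$

The Fourier transform of $\varphi$ is the convolution of $(4\pi/L)\mathbf 1_{[-L/4,L/4]}$ with the centered Gaussian density of variance $2L$. It is at most $C/L$ everywhere, and at most $(C/L)e^{-y^2/(16L)}$ for $|y|\ge L/2$. Since $|F(iy)|\le e^{-L}$ on the $j$th notch,

$$g(s)=1,\qquad \|g\|_{H^m}\le C\Omega_j^mL^{-1/2},\qquad \|k*g\|_{H^N}\le C\Omega_j^Ne^{-cL}.$$

Multiplication by $\kappa(4t/s-2)$ changes $g$ only where $t\le3s/4$. Because of the Gaussian factor, the change is $O(\Omega_j^Ne^{-cL})$ in $H^N$. Also $L\ge c\Omega_j^{1/2}$ by (3.3), so powers of $\Omega_j$ can be absorbed in the exponential.

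Let $z_0$ be the restriction to $[0,1]$ of

$$c_0L^{1/2}\Omega_j^{-m}\,\kappa(4t/s-2)\,g(t),$$

with a small constant $c_0>0$. This function vanishes on $[0,s/2]$. For some $c_1>0$ and all large $j$,

$$\|z_0\|\le1,\qquad z_0(s)=c_0\,\varepsilon_j^mL_j^{1/2-m},\qquad \|Kz_0\|_{H^N(0,1)}\le e^{-c_1L_j}.$$

Given a large $n$, take the least $j$ with $c_1L_j\ge(\gamma+N+2)\log n$. Then $L_j$ is comparable to $\log n$, so $\varepsilon_j$ is comparable to $\varepsilon(\log n)$. By (3.9),

$$\sigma_n^*(s)\ge c\,\varepsilon(\log n)^m(\log n)^{1/2-m}-1/n.$$

The theorem now follows from (4.1). ∎

**Corollary.** *Let $0<s<1$, and let $(\rho_n)$ be positive and nonincreasing. The following are equivalent.*

(i) *Condition* (D) *holds.*

(ii) *For some admissible kernel, $\sigma_n^*(s)\ge\rho_n$ for all large $n$.*

(iii) *For some admissible kernel, $\sigma_{\{1/n,\,2/n,\dots,1\}}(s)\ge\rho_n$ for all large $n$.*

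*Proof.* Theorem 4.2 shows that (i) implies (ii). Clearly (ii) implies (iii), and Theorem 4.1 shows that (iii) implies (i). ∎

The little $o$ in Theorem 4.1 cannot be replaced by any prescribed positive factor $\lambda_n\to0$. Indeed, choose integers $2\le n_1<n_2<\cdots$ with $\sum_l\lambda_{n_l}^{2/m}<\infty$, and put

$$\rho_n=\sup\{\lambda_{n_l}(\log n_l)^{1/2-m}:\ n_l\ge n\}.$$

The series (D) is at most $C\sum_l\lambda_{n_l}^{2/m}$, so Theorem 4.2 applies.

For comparison, take the kernel $t^{r-1}e^{-t}/(r-1)!$, whose transform is $(1+p)^{-r}$. Here $z=(1+d/dt)^rKz$, and Rolle's theorem gives $\sigma_\Delta(s)=O(n^{1/2-m})$ for equally spaced points. A notched kernel has the same Fourier modulus outside a set of frequencies of density zero. The loss on that set reduces an algebraic rate to a logarithmic one for every choice of points.

**Theorem 4.3.** *For every admissible kernel, $\sigma_\Delta(1)\to0$ as $h(\Delta)\to0$. However, for every positive sequence $\rho_n\to0$ and every integer $r\ge2$, there is a notched kernel of order $r$ with $\sigma_n^*(1)/\rho_n\to\infty$.*

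*Proof.* Since $\sigma_\Delta(1)\le\sigma_\Delta(b)+(1-b)^{1/2}$, the first assertion follows from Theorem 4.1.

For the second, choose a square summable sequence $\varepsilon_l'\in(0,1]$ whose tails decrease so slowly that

$$\rho_n+1/n=o\Big(\Big(\sum_{l>n}\varepsilon_l'^{\,2}\Big)^{m-1/2}\Big).$$

The sequence $\varepsilon_j=\sup_l2^{-|j-l|}\varepsilon_l'$ satisfies (3.1). For the corresponding kernel, $\rho_n+1/n=o(a_n^{m-1/2})$.

Given a large $n$, let $j$ be least with $\Omega_j\ge n$. Then $j\le n$ and $a_j\le1/2$. Put

$$z_0(t)=c_0\,a_j^{m-1/2}\,\psi\big(2(t-1)/a_j\big),$$

with a constant $c_0>0$ chosen so that the restriction to $[0,1]$ has $\|z_0\|\le1$. This function vanishes for $t\le1-a_j$.

Apply Lemma 3.2(i), after translation, to $z_0$ and its derivatives. For every $M$,

$$\|S_j(k*z_0)\|_{H^N(0,1)}\le C_M\,a_j^{-N}\Omega_j^{-M}.$$

The remaining frequencies satisfy

$$\|(I-S_j)(k*z_0)\|_{H^N}\le C_MR_j^{-M}\|z_0\|_{H^{N+M}}\le C_M\,a_j^{-N}(R_ja_j)^{-M}.$$

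Since $a_j\ge c\Omega_j^{-1/2}$, both bounds can be made smaller than any fixed power of $1/n$. By (3.9),

$$\sigma_n^*(1)\ge c\,a_j^{m-1/2}-1/n\ge c\,a_n^{m-1/2}-1/n,$$

which proves the second assertion. ∎

## 5. Regularization and Statistical Estimation

Lemma 2.1 also bounds the error of the regularized estimate of [11, Theorem 4.2]. Let $k$ be admissible, with $\|k\|_{L_1}\le1$. Suppose $\|z\|\le1$, and suppose the data $u_t$ satisfy $\sum_{t\in\Delta}(u_t-Kz(t))^2\le\alpha$ for some $\alpha>0$. Let $\hat z_\alpha$ minimize

$$\sum_{t\in\Delta}(u_t-Kf(t))^2+\alpha\|f\|^2,\qquad f\in\mathcal H.$$

The minimum is at most $2\alpha$. Hence $f=(\hat z_\alpha-z)/3$ has $\|f\|\le1$ and $|Kf|\le\alpha^{1/2}$ on $\Delta$. For each $b<1$, as $\alpha+h(\Delta)\to0$,

$$\max_{[0,b]}|\hat z_\alpha-z|\le3\,\omega_b\big(\alpha^{1/2}+h(\Delta)^{1/2}\big)=o\bigg(\Big(\log\frac1{\alpha+h(\Delta)}\Big)^{1/2-m}\bigg). \tag{5.1}$$

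No source condition involving $K$ is needed.

Finally, let $Z$ be $(m-1)$-fold integrated Brownian motion. Its covariance is the reproducing kernel of $\mathcal H$. By the isometry used in [11, Section 6], $\sigma_\Delta(s)^2$ is the conditional variance of $Z(s)$ given the values of $KZ$ on $\Delta$. The theorems of Section 4 therefore also describe mean square prediction error.

For Brownian motion itself, $m=1$, they take a simple form. Every admissible kernel and every $0<s<1$ satisfy

$$\sum_{n\ge1}\frac1n\operatorname{Var}\big(Z(s)\,\big|\,KZ(1/n),KZ(2/n),\dots,KZ(1)\big)<\infty. \tag{5.2}$$

Conversely, let $(V_n)$ be positive and nonincreasing, with $\sum V_n/n<\infty$. Then there is an admissible kernel for which, for all large $n$, the conditional variance of $Z(s)$ exceeds $V_n$ for every choice of $n$ observation times.
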